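# The Optimal Cost–Deadline Tradeoff for Renewable Energy Allocation to Delay Tolerant Consumers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a supplier that must serve every energy request within $D$ slots, using a random renewable source and a spot market. Supply, demand and price form an i.i.d. vector process with an unknown distribution. Neely, Saber Tehrani and Dimakis achieve an average cost within $O(1/(\epsilon D))$ of the minimum needed for queue stability, where $\epsilon$ must not exceed the larger of the mean demand and the mean supply. We remove $\epsilon$ and find the best constant. A threshold rule on the ages of requests has excess cost at most $\gamma_{\max}(a_{\max}+s_{\max}+x_{\max})/(2D)$ for every deadline and horizon. The constant $1/2$ cannot be reduced, even by a policy that knows the distribution. A second algorithm attains the exact minimum cost under deadline $D$ for every distribution. Its error after $T$ slots is $O(1/(D+\sqrt T))$, with a constant independent of $D$.

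## I. Introduction

Consumers who can wait let a supplier ride out periods of low renewable output and high prices. A contract with such consumers names a deadline, and the supplier needs to know what that deadline will cost. This paper answers the question both in the worst case over distributions and for each individual distribution.

We use the model of Neely, Saber Tehrani and Dimakis [1], which builds on that of Papavasiliou and Oren [2]. On slot $t\in\{0,1,\ldots\}$ the supplier observes $\omega(t)=(s(t),a(t),\gamma(t))$, consisting of the renewable supply, the new requests and the market price. It buys $x(t)\in[0,x_{\max}]$ units at cost $\gamma(t)x(t)$. Requests are served First-In-First-Out (FIFO). With $z^+=\max[z,0]$, the backlog obeys
$$Q(t+1)=(Q(t)-s(t)-x(t))^++a(t),\qquad Q(0)=0. \tag{1}$$
The entries of $\omega(t)$ are non-negative and bounded by $s_{\max},a_{\max},\gamma_{\max}$, and $x_{\max}\ge a_{\max}$. Define
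$$b_{\max}=s_{\max}+x_{\max},\qquad M=a_{\max}+b_{\max}.$$

Let $c^*$ be the least average cost that stabilizes the queue. Theorem 1 of [1] takes parameters $V>0$ and $0<\epsilon\le x_{\max}$ with $\epsilon\le\max[\mathbb E\{a(t)\},\mathbb E\{s(t)\}]$. For i.i.d. inputs it gives worst case delay $D=\lceil(2V\gamma_{\max}+a_{\max}+\epsilon)/\epsilon\rceil$ and cost at most $c^*+B/V$, where $B=b_{\max}^2+a_{\max}^2/2$. In terms of the deadline, this gap satisfies
$$\frac BV\ \ge\ \frac{2\gamma_{\max}B}{\epsilon D}\ \ge\ \frac{2b_{\max}}{\epsilon}\cdot\frac{\gamma_{\max}M}{2D}. \tag{2}$$

Our main result replaces the gap by $\gamma_{\max}M/(2D)$. The algorithm takes constant time per slot and needs no information about the means. By (2), the gap shrinks by a factor of at least 2, and by an unbounded factor when the means are small relative to the peaks. We then show that $\gamma_{\max}M/2$ is the best possible constant. Finally, we give a learning algorithm whose limiting cost is, on each distribution, the least of any policy with deadline $D$. Its computation is exponential in $D$. It becomes polynomial if the competing policies must meet the deadline $(1-\eta)D$, for fixed $\eta>0$.

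The closest later results on worst case delay are [3], which applies the virtual queue of [1] to networks, and [4], which schedules unit-size packets by head-of-line delay. Both give gaps of order $1/D$ without identifying an optimal constant. The use of age as a price comes from [4] and from the generalized $c\mu$ rule [5]. Square root and logarithmic tradeoffs are known for *average* delay under curvature or polyhedral assumptions [6]–[9]. We make no such assumptions, and our deadline holds on every sample path.

A different line of work uses dynamic programming. The method of [2] needs the statistics. The work in [10] derives and learns threshold policies for deferrable demand under deterministic prices. For general control problems with observed exogenous inputs, [11] analyzes planning with the empirical distribution, which is also our approach in Section IV. Its regret bound grows with the episode length and the effective dimension of a finite input alphabet. Horizon-free bounds for base-stock policies appear in [12], and square root regret against a class of storage policies in [13]. Our learning bound is against all causal policies, allows continuous inputs, and does not grow with the dimension $D$ of the state.

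Several tools are borrowed. The quadratic arguments in Lemma 3 and Theorem 2 are in the spirit of Lorden [14] and Kingman [15]. Submodularity in cumulative coordinates follows Topkis [16] and Zipkin [17].

Section II presents the threshold algorithm, and Section III proves that its constant is optimal. Section IV treats the exact optimum for a given deadline.

## II. The Age Threshold Algorithm

Unless stated otherwise, $\omega(t)$ is i.i.d. over slots. Its three entries may be arbitrarily dependent within a slot. Let $\lambda=\mathbb E\{a(t)\}$. Let $A(t)=\sum_{\tau=0}^ta(\tau)$, and let $y(t)$ be the total amount served through slot $t$. Both are zero for $t<0$. Then $Q(t)=A(t-1)-y(t-1)$ and
$$y(t)=\min[y(t-1)+s(t)+x(t),\,A(t-1)]. \tag{3}$$
A policy *meets deadline $D$* if $y(t)\ge A(t-D)$ for all $t$. As in [1], this says that $a(t)$ is served by slot $t+D$.

Policies are causal and may be randomized. The average cost of a policy is $\limsup_T\frac1T\sum_{t<T}\mathbb E\{\gamma(t)x(t)\}$. Define $c^*$ as its infimum over policies with $\limsup_T\frac1T\sum_{t<T}\mathbb E\{Q(t)\}<\infty$. Define $c_D^*$ as its infimum over policies that meet deadline $D$ with probability 1. Both infima allow knowledge of the distribution, and $c^*\le c_D^*$.

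### A. The Dynamic Algorithm

For $\tau<t$, define
$$R(\tau,t)=(A(\tau)-y(t-1))^+.$$
This is the amount requested on or before slot $\tau$ that is still waiting when slot $t$ begins. The algorithm is willing to pay $j\gamma_{\max}/D$ for a request of age $j$. On slot $t$ it chooses
$$k(t)=\max\left[1,\left\lceil\frac{D\gamma(t)}{\gamma_{\max}}\right\rceil\right],\qquad x(t)=\min\big[x_{\max},\,(R(t-k(t),t)-s(t))^+\big]. \tag{4}$$
Substituting into (3) gives
$$y(t)=\min\Big\{A(t-1),\ \max\big[y(t-1)+s(t),\ \min[y(t-1)+s(t)+x_{\max},\,A(t-k(t))]\big]\Big\}. \tag{5}$$

**Theorem 1** (Performance Analysis). Fix an integer $D\ge1$ and use (4) on every slot.

a) On every sample path, i.i.d. or not, deadline $D$ is met. In particular, $Q(t)\le Da_{\max}$.

b) If $\omega(t)$ is i.i.d. over slots, then for every integer $T>0$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\{\gamma(t)x(t)\}\le c^*+\frac{\gamma_{\max}M}{2D}. \tag{6}$$

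For illustration, the experiments in [1] use $a_{\max}=175$, $s_{\max}=90$, $x_{\max}=400$, $\gamma_{\max}=180$, $V=100$ and $\epsilon=87.5$. The guarantee there is $D=415$ with a gap of about 2554. At the same deadline, (6) gives a gap below 145. It already gives a gap below 2554 at $D=24$.

### B. Proof of Theorem 1

*Proof (Theorem 1 part (a)).* Suppose $y(t-1)\ge A(t-1-D)$, which holds at $t=0$. Since $x_{\max}\ge a_{\max}$, we have $y(t-1)+s(t)+x_{\max}\ge A(t-D)$. Since $1\le k(t)\le D$, both $A(t-1)$ and $A(t-k(t))$ are at least $A(t-D)$. So (5) gives $y(t)\ge A(t-D)$. ∎

Part (b) requires three lemmas. For $\theta\in(0,\gamma_{\max})$, the energy available at price at most $\theta$ is
$$b_\theta(\omega)=s+x_{\max}1_{\{\gamma\le\theta\}}.$$
Write $b_\theta(t)=b_\theta(\omega(t))$, and define
$$c^\circ=\int_0^{\gamma_{\max}}(\lambda-\mathbb E\{b_\theta(t)\})^+\,d\theta.$$

**Lemma 1** (Cost of Stability). $c^*\ge c^\circ$.

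*Proof.* Every policy satisfies $x(t)1_{\{\gamma(t)>\theta\}}\ge s(t)+x(t)-b_\theta(t)$ and $\sum_{t<T}[s(t)+x(t)]\ge A(T-1)-Q(T)$. Since purchases are non-negative,
$$\sum_{t<T}\mathbb E\{x(t)1_{\{\gamma(t)>\theta\}}\}\ge T(\lambda-\mathbb E\{b_\theta(0)\})^+-\mathbb E\{Q(T)\}.$$
Integrating over $\theta$ shows that the expected total cost is at least $Tc^\circ-\gamma_{\max}\mathbb E\{Q(T)\}$. Under a stable policy, $\mathbb E\{Q(T)\}$ is bounded along a subsequence. ∎

If $\lambda=0$, nothing is bought, so assume $\lambda>0$. Fix $\xi\in(0,1)$ and put $\theta_j=(j-\xi)\gamma_{\max}/D$ for $j=1,\ldots,D$. Choose functions $\mu_j(t)$ of $\omega(t)$ alone such that
$$0\le\mu_1(t)\le\cdots\le\mu_D(t),\qquad \mu_j(t)\le b_{\theta_j}(t),\qquad m_j:=\mathbb E\{\mu_j(t)\}=\min[\lambda,\mathbb E\{b_{\theta_j}(t)\}].$$
To do so, take $\mu_j=b_{\theta_j}$ as long as its mean is at most $\lambda$. If $i$ is the first index where this fails, then for all $j\ge i$ use the convex combination of $b_{\theta_{i-1}}$ and $b_{\theta_i}$ that has mean $\lambda$. Here $b_{\theta_0}$ is read as zero.

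For every $t\ge0$ and $\tau=t-j$, the algorithm satisfies
$$R(\tau,t)-R(\tau,t+1)\ge\min[R(\tau,t),\mu_j(t)]+x(t)1_{\{\gamma(t)>\theta_j\}}. \tag{7}$$
Indeed, the left side equals $\min[R(\tau,t),s(t)+x(t)]$, and there are two cases.

- If $\gamma(t)\le\theta_j$, then $k(t)\le j$. Hence $s(t)+x(t)\ge\min[R(\tau,t),s(t)+x_{\max}]$, which gives (7).
- If $\gamma(t)>\theta_j$, then $k(t)\ge j$, so $x(t)\le(R(\tau,t)-s(t))^+$. The left side is therefore $\min[R(\tau,t),s(t)]+x(t)$. Also $\mu_j(t)\le s(t)$, which gives (7).

Define $q_j(t)=\mathbb E\{\min[R(t-j,t),\mu_j(t)]\}$, which is zero for $t<j$. The next lemma handles the dependence between the requests of a slot and the supply and price of that slot.

**Lemma 2** (Deleting a Slot). For $\tau\ge0$, $1\le j\le D$ and $t=\tau+j$,
$$\mathbb E\{a(\tau)\min[R(\tau-1,t),\mu_j(t)]\}\le\lambda\,q_j(t-1).$$

*Proof.* Run the algorithm on the inputs with slot $\tau$ deleted, so that $\hat\omega(\sigma)=\omega(\sigma)$ for $\sigma<\tau$ and $\hat\omega(\sigma)=\omega(\sigma+1)$ for $\sigma\ge\tau$. Mark the quantities of this run with hats. It has the same law as the original run and is independent of $a(\tau)$.

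We have $\hat A(\sigma)\le A(\sigma+1)$ for all $\sigma$, and $\hat y(\tau-1)=y(\tau-1)\le y(\tau)$. The right side of (5) is non-decreasing in $y(t-1)$ and in both values of $A$. Induction therefore gives $\hat y(\sigma)\le y(\sigma+1)$ for all $\sigma\ge\tau-1$. Since $\hat A(\tau-1)=A(\tau-1)$ and $\hat\mu_j(t-1)=\mu_j(t)$,
$$\min[R(\tau-1,t),\mu_j(t)]\le\min[\hat R(\tau-1,t-1),\hat\mu_j(t-1)].$$
The right side is independent of $a(\tau)$ and has mean $q_j(t-1)$. ∎

Next define
$$\alpha(\tau,t)=R(\tau,t)-R(\tau-1,t),\qquad \beta(\tau,t)=(\mu_{t-\tau}(t)-R(\tau-1,t))^+.$$
Here $\alpha(\tau,t)\in[0,a(\tau)]$ is the unserved part of $a(\tau)$, and it is non-increasing in $t$. The quantity $\beta(\tau,t)$ is what remains of $\mu_{t-\tau}(t)$ after the older requests are served. Let $\mathcal P$ be the set of pairs with $0\le\tau<t<T$ and $t-\tau\le D$.

**Lemma 3** (Quadratic Bound). On every sample path,
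$$2\sum_{(\tau,t)\in\mathcal P}\alpha(\tau,t)\beta(\tau,t)\le\sum_{t=0}^{T-1}[a(t)^2+\mu_D(t)^2].$$

*Proof.* Fix a pair, write $\alpha,\beta$ for its two values, and set $\beta(t,t)=0$. We claim that
$$\alpha(\tau,t+1)\le(\alpha-\beta)^+,\qquad\beta(\tau+1,t)\le(\beta-\alpha)^+.$$
The first inequality is clear if $\beta=0$. If $\beta>0$, then (7) gives
$$\alpha(\tau,t+1)\le R(\tau,t+1)\le(R(\tau,t)-\mu_{t-\tau}(t))^+=(\alpha-\beta)^+.$$
The second holds because $\mu_j(t)$ is non-decreasing in $j$ and $R(\tau,t)=R(\tau-1,t)+\alpha$. It follows that
$$2\alpha\beta=\alpha^2+\beta^2-(\alpha-\beta)^2\le[\alpha(\tau,t)^2-\alpha(\tau,t+1)^2]+[\beta(\tau,t)^2-\beta(\tau+1,t)^2].$$
For fixed $\tau$, the first bracket telescopes over $t$ to at most $a(\tau)^2$. For fixed $t$, the second telescopes over $\tau$ to at most $\mu_D(t)^2$. ∎

*Proof (Theorem 1 part (b)).* Fix $j$. The left side of (7) equals
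$$\alpha(t-j,t)+R(t-j-1,t)-R(t-j,t+1).$$
When summed over $0\le t<T$, the last two terms telescope to a non-positive number. Hence
$$\sum_{t<T}\mathbb E\{x(t)1_{\{\gamma(t)>\theta_j\}}\}\le\sum_{t=j}^{T-1}\big[\mathbb E\{\alpha(t-j,t)\}-q_j(t)\big]. \tag{8}$$

Let $\tau=t-j\ge0$, and again write $\alpha,\beta$ for the values at $(\tau,t)$. The value $\alpha$ is determined before slot $t$, so it is independent of $\mu_j(t)$. Also $\mu_j(t)=\min[R(\tau-1,t),\mu_j(t)]+\beta$. Using $\alpha\le a(\tau)$, $m_j\le\lambda$ and Lemma 2,
$$\lambda\,\mathbb E\{\alpha\}=(\lambda-m_j)\mathbb E\{\alpha\}+\mathbb E\{\alpha\mu_j(t)\}\le\lambda(\lambda-m_j)+\lambda q_j(t-1)+\mathbb E\{\alpha\beta\}.$$

Divide by $\lambda$ and substitute into (8). The terms $q_j(t-1)-q_j(t)$ telescope to a non-positive number, since $q_j(j-1)=0$. Summing over $j$ and applying Lemma 3 gives
$$\frac1T\sum_{t<T}\sum_{j=1}^D\mathbb E\{x(t)1_{\{\gamma(t)>\theta_j\}}\}\le\sum_{j=1}^D(\lambda-m_j)+\frac{\mathbb E\{a(0)^2\}+\mathbb E\{\mu_D(0)^2\}}{2\lambda}.$$
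The last fraction is at most $M/2$, because $\mathbb E\{a(0)^2\}\le a_{\max}\lambda$ and $\mathbb E\{\mu_D(0)^2\}\le b_{\max}\lambda$.

Now multiply by $\gamma_{\max}/D$ and integrate over $\xi\in(0,1)$. The points $\theta_j$ sweep out $(0,\gamma_{\max})$ once, and $\lambda-m_j=(\lambda-\mathbb E\{b_{\theta_j}(t)\})^+$. Therefore
$$\frac1T\sum_{t<T}\mathbb E\{\gamma(t)x(t)\}\le c^\circ+\frac{\gamma_{\max}M}{2D}.$$
Lemma 1 completes the proof. ∎

Letting $D\to\infty$ in the last inequality also shows that $c^*=c^\circ$.

## III. Optimality of the Constant

We now show that knowing the distribution does not improve the worst case constant.

**Theorem 2** (Matching Lower Bound). Fix $s_{\max}\ge0$, $\gamma_{\max}>0$ and $x_{\max}\ge a_{\max}>0$. There is a distribution, not depending on $D$, for which
$$c_D^*\ge c^*+\frac{\gamma_{\max}M}{2D}\left(1-O\Big(\sqrt{\tfrac{\ln D}{D}}\Big)\right)\qquad\text{as }D\to\infty.$$

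*Proof.* Let $\omega(t)=(0,a_{\max},\gamma_{\max})$ with probability $b_{\max}/M$, and $\omega(t)=(s_{\max},0,0)$ otherwise. Then $\lambda=a_{\max}b_{\max}/M=\mathbb E\{b_\theta(t)\}$ for all $\theta\in(0,\gamma_{\max})$. So $c^*=c^\circ=0$.

Take a policy that meets deadline $D$. Without increasing cost or delay, we may assume that it buys $x_{\max}$ when the price is zero and at most $Q(t)$ otherwise. Let $p(t)$ be the amount bought at the positive price, and let $w(t)$ be the unused energy. Then
$$Q(t)+\zeta(t)=Q(t+1)+p(t)-w(t), \tag{9}$$
where $\zeta(t)$ is $a_{\max}$ on slots of the first type and $-b_{\max}$ on the others. This variable is independent of $Q(t)$, with mean zero and variance $\lambda M$. If $w(t)>0$, then $Q(t+1)=p(t)=0$. Squaring (9) therefore gives
$$\mathbb E\{Q(t)^2\}+\lambda M\le\mathbb E\{Q(t+1)^2+2p(t)Q(t+1)+b_{\max}[p(t)+w(t)]\}. \tag{10}$$

The deadline forces $Q(t+1)\le A(t)-A(t-D)\le Da_{\max}$. Put $G=\lambda D+a_{\max}\sqrt{D\ln D}$. By Hoeffding's inequality, $A(t)-A(t-D)$ exceeds $G$ with probability at most $D^{-2}$. Hence
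$$\mathbb E\{p(t)Q(t+1)\}\le G\,\mathbb E\{p(t)\}+x_{\max}a_{\max}/D.$$
Also, (9) gives $\sum_{t<T}\mathbb E\{w(t)-p(t)\}=\mathbb E\{Q(T)\}\le Da_{\max}$. Averaging (10) over time yields
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\{p(t)\}\ge\frac{\lambda M-2x_{\max}a_{\max}/D}{2(G+b_{\max})}.$$
Multiplying by $\gamma_{\max}$ proves the result. ∎

Theorems 1 and 2 together show that
$$\lim_{D\to\infty}\ D\cdot\sup\,(c_D^*-c^*)=\frac{\gamma_{\max}(a_{\max}+s_{\max}+x_{\max})}2,$$
where the supremum is over all input distributions.

## IV. Learning the Minimum Cost for a Given Deadline

For a particular distribution, $c_D^*-c^*$ can be much smaller than $1/D$. We now aim at $c_D^*$ itself.

An integer $\ell$ with $1\le\ell\le(D+1)/2$ controls the amount of computation. Put $H=D-\ell+1$, and let $\langle t\rangle$ be the least multiple of $\ell$ that is at least $t$. A *path* $U$ is a sequence indexed by integers, with increments in $[0,x_{\max}]$. Define
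$$L_t(U)=U(\langle t\rangle-H)-(\langle t\rangle-t)x_{\max}.$$
The main case is $\ell=1$, where $H=D$ and $L_t(U)=U(t-D)$. In general $\langle t\rangle-H\le t-1$, and the bound on increments gives
$$U(t)-Hx_{\max}\le L_t(U)\le U(t-H),\qquad L_t(U)\le L_{t-1}(U)+x_{\max}. \tag{11}$$
If $y(t)\ge L_t(A)$ for all $t$, then deadline $D$ is met. Indeed, $a(\tau)$ is then served by slot $\langle\tau+H\rangle\le\tau+D$.

### A. The Virtual System

Divide the slots from $D^2$ onward into frames $\{n,\ldots,4n-1\}$, where $n=4^iD^2$ and $i\ge0$. Fix a frame, and let $\Delta=x_{\max}/\sqrt n$ and $\Lambda=\Delta\mathbb Z$. Note that $x_{\max}\in\Lambda$. The *rounded input* $\tilde\omega=(\tilde s,\tilde a,\gamma)$ is obtained by rounding $s$ down and $a$ up to $\Lambda$. Thus $\tilde a\le x_{\max}$.

A *state* on slot $t$ is a pair $(v,U)$. Here $v\in\Lambda$ represents cumulative service, and $U$ is a $\Lambda$-valued path on the indices $\tau\le t-1$ representing cumulative requests. The state is *regular* if $L_{t-1}(U)\le v\le U(t-1)$. Write $U\oplus a$ for the extension of $U$ by $U(t)=U(t-1)+a$. Define
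$$C_\omega(u)=\int_0^{\gamma_{\max}}(u-b_\theta(\omega))^+\,d\theta.$$
This function is convex, non-decreasing and $\gamma_{\max}$-Lipschitz. For $u\le s+x_{\max}$ it equals the purchase cost $\gamma(u-s)^+$.

Set $J_{4n}=0$. For $n\le t<4n$ and a rounded input $\omega=(s,a,\gamma)$, define
$$f_t(v,U;\omega)=\min_{v'\in\Lambda,\ L_t(U)\le v'\le U(t-1)}\big[C_\omega(v'-v)+J_{t+1}(v',U\oplus a)\big], \tag{12}$$
$$J_t(v,U)=\frac1n\sum_{\tau=0}^{n-1}f_t(v,U;\tilde\omega(\tau)).$$
Every feasible $v'$ in (12) leads to a regular state on slot $t+1$.

**Lemma 4** (Structure of the Value Function).

a) $0\le J_t(v,U)-J_t(v+\Delta,U)\le\gamma_{\max}\Delta$.

b) Let $g:\Lambda\to\Lambda$ be non-decreasing and 1-Lipschitz. Suppose $g(U(\tau))\ge U'(\tau)$ for all $\tau<t$, and $g(U(t-1)+z)=U'(t-1)+z$ for all $z\ge0$ in $\Lambda$. Then $J_t(g(v),U')\le J_t(v,U)$.

c) $J_t$ is submodular in $(v,U)$ for the coordinatewise order, and convex in $v$ on $\Lambda$.

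d) The values of $J_t$ at any two regular states differ by at most $\gamma_{\max}Hx_{\max}$.

*Proof.* See Appendix A. ∎

For distributions $P,P'$ on $\mathbb R^3$, let $d(P,P')$ be the supremum of $|P(F)-P'(F)|$ over boxes $F$, meaning products of three intervals. The next lemma is the reason the learning error does not grow with $D$.

**Lemma 5** (Sensitivity to the Distribution). Fix a regular state $(v,U)$ on slot $t$.

a) The smallest minimizer in (12) satisfies $v'-v\le s+x_{\max}$.

b) For any two distributions $P,P'$ of rounded inputs,
$$|\mathbb E_P\{f_t(v,U;\omega)\}-\mathbb E_{P'}\{f_t(v,U;\omega)\}|\le3\gamma_{\max}M\,d(P,P').$$

*Proof.* See Appendix B. ∎

### B. The Learning Algorithm

- (Start-up) On slots $t<D^2$, use (4) with $H$ in place of $D$.
- (New frame) On slot $n$, compute the functions $J_t$ for the frame. Reset $U$ to the path with $U(n-1)=0$ and all increments equal to $x_{\max}$. Set $v=L_{n-1}(U)$.
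- (Allocation) On slot $t$ of the frame, let $v'$ be the smallest minimizer in (12) for the input $\tilde\omega(t)$. Buy $x(t)=(v'-v-\tilde s(t))^+$, and move to the state $(v',U\oplus\tilde a(t))$.

By Lemma 5(a), $x(t)\le x_{\max}$ and $\gamma(t)x(t)=C_{\tilde\omega(t)}(v'-v)$.

**Theorem 3** (Exact Optimality). There is an absolute constant $K$ such that the following hold.

a) On every sample path, the algorithm meets deadline $D$.

b) If $\omega(t)$ is i.i.d. over slots, then for every integer $T>0$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\{\gamma(t)x(t)\}\le c^*_{D-\ell+1}+\frac{K\gamma_{\max}M}{D+\sqrt T}.$$

c) The frame starting at $n$ takes $O(r(n+1)^{r+4})$ arithmetic operations, where $r=\lceil H/\ell\rceil$.

*Proof.* See Appendix C. ∎

With $\ell=1$, the average cost is exactly $c_D^*$. With $\ell=\lceil\eta D\rceil$ and $0<\eta\le1/2$, we have $H\ge(1-\eta)D$ and $r\le\lceil1/\eta\rceil$. The running time is then polynomial for fixed $\eta$, uniformly in $D$.

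The exponent of $T$ in part (b) is optimal for every $D\ge2$.

**Theorem 4** (Cost of Learning). Fix $D\ge2$ and an algorithm that meets deadline $D$ under every input distribution. For all sufficiently large $T$, there is a distribution for which
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\{\gamma(t)x(t)\}\ge c_D^*+\frac{\gamma_{\max}a_{\max}}{1280\,D^{3/2}\sqrt T}.$$

*Proof.* See Appendix D. ∎

## V. Conclusions

A price threshold that grows linearly with the age of a request meets deadline $D$ at excess cost at most $\gamma_{\max}M/(2D)$, and this constant is optimal. With more computation, the exact optimum $c_D^*$ can be learned at a rate that does not deteriorate with $D$.

The results have some limits. The deadline guarantees hold on all sample paths, but the cost guarantees need i.i.d. inputs. We do not extend the pricing or universal scheduling theorems of [1], and our backlog bound $Da_{\max}$ can exceed the one given there. We also leave open whether $c_D^*$ can be learned in polynomial time without slack in the deadline, and how the coefficient of $T^{-1/2}$ decreases with $D$.

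## Appendix A – Proof of Lemma 4

Part (a) holds because $v$ enters (12) only through $C_\omega(v'-v)$.

For (b), use backward induction. The hypothesis on $g$ passes to the paths $U\oplus a$ and $U'\oplus a$. Let $v'$ attain the minimum in (12) at $(v,U)$. Then $g(v')\le g(U(t-1))=U'(t-1)$, and
$$g(v')\ge g(L_t(U))\ge g(U(\langle t\rangle-H))-(\langle t\rangle-t)x_{\max}\ge L_t(U').$$
So $g(v')$ is feasible at $(g(v),U')$. Its immediate cost is no larger, because $g(v')-g(v)\le(v'-v)^+$ and $C_\omega(u^+)=C_\omega(u)$. Its continuation cost is no larger by induction. Averaging over the samples proves (b). Taking $g$ to be a shift, in both directions, shows that adding the same element of $\Lambda$ to $v$ and $U$ leaves $J_t$ unchanged.

For (c), again use backward induction. Write $\vee,\wedge$ for coordinatewise maximum and minimum. These operations preserve paths and commute with $\oplus a$. Let $v_i'$ be a minimizer at $(v_i,U_i)$ for $i=1,2$, under the same input. Each endpoint of the feasible interval is one coordinate of the path plus a constant. Hence $v_1'\vee v_2'$ is feasible for $U_1\vee U_2$, and $v_1'\wedge v_2'$ is feasible for $U_1\wedge U_2$. Convexity gives
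$$C_\omega\big((v_1'\vee v_2')-(v_1\vee v_2)\big)+C_\omega\big((v_1'\wedge v_2')-(v_1\wedge v_2)\big)\le C_\omega(v_1'-v_1)+C_\omega(v_2'-v_2).$$
Adding the submodular inequality for $J_{t+1}$ and averaging proves it for $J_t$. Now apply it to $(v+\Delta,U)$ and $(v,U+\Delta)$. By shift invariance,
$$2J_t(v,U)\le J_t(v+\Delta,U)+J_t(v-\Delta,U).$$

For (d), let $(v,U)$ be regular and let $\mathbf 0$ be the zero path. Part (b) with $g(z)=(z-U(t-1))^+$ gives $J_t(0,\mathbf 0)\le J_t(v,U)$. With $g(z)=z+U(t-1)$ it gives $J_t(U(t-1),U)\le J_t(0,\mathbf 0)$. By (11), $U(t-1)-v\le Hx_{\max}$. So part (a) yields $J_t(v,U)\le J_t(0,\mathbf 0)+\gamma_{\max}Hx_{\max}$. ∎

## Appendix B – Proof of Lemma 5

Put $u_0=(L_t(U)-v)^+$ and $u_1=U(t-1)-v$. Regularity and (11) give $u_0\le\min[u_1,x_{\max}]$. Let $h_a(u)=J_{t+1}(v+u,U\oplus a)$. A negative value of $u=v'-v$ is no better than zero. So $f_t$ is the minimum of $C_\omega(u)+h_a(u)$ over $I=\Lambda\cap[u_0,u_1]$.

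For $\theta\in(0,\gamma_{\max})$, let $\phi_\theta(a)$ be the smallest minimizer of $\theta u+h_a(u)$ on $I$. By convexity, for $u\in I$ with $u<u_1$,
$$\phi_\theta(a)>u\iff\theta\Delta<h_a(u)-h_a(u+\Delta).$$
The difference on the right lies in $[0,\gamma_{\max}\Delta]$, and by submodularity it is non-decreasing in $a$. Thus $\phi_\theta(a)$ is non-increasing in $\theta$ and non-decreasing in $a$. Integrating the equivalence over $\theta$ and summing the differences gives, for $u\in I$,
$$C_\omega(u)+h_a(u)=h_a(u_0)+\gamma_{\max}u_0+\int_0^{\gamma_{\max}}\big[(u-b_\theta)^+-\min[\phi_\theta,u]\big]\,d\theta,$$
where $\phi_\theta=\phi_\theta(a)$ and $b_\theta=b_\theta(\omega)$. The integrand is at least $-\min[\phi_\theta,b_\theta]$, with equality when $u$ lies between $\phi_\theta$ and $b_\theta$.

Since $\phi_\theta$ is non-increasing and $b_\theta$ is non-decreasing, $\min[\phi_\theta,b_\theta]\le\max[\phi_{\theta'},b_{\theta'}]$ for all $\theta,\theta'$. Also $u_0\le\phi_{\theta'}$. Therefore
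$$u^*=\max\big[u_0,\ \max_\theta\min[\phi_\theta,b_\theta]\big]\in I$$
lies between $\phi_\theta$ and $b_\theta$ for every $\theta$, and so is a minimizer. Since $u^*\le s+x_{\max}$, part (a) follows. We also obtain
$$f_t(v,U;\omega)=h_0(u_0)+\gamma_{\max}u_0+\psi(a)-\int_0^{\gamma_{\max}}\!\!\int_0^{b_{\max}}1_{\{\phi_\theta(a)>z,\ b_\theta(\omega)>z\}}\,dz\,d\theta, \tag{13}$$
where $\psi(a)=h_a(u_0)-h_0(u_0)$.

Apply Lemma 4(b) on slot $t+1$ with $g(z)=z-\Delta1_{\{z>U(t-1)\}}$. This gives $h_a(u_0)\le h_{a+\Delta}(u_0)$, so $\psi$ is non-decreasing. With $g(z)=z+a$ it gives $h_a(u_0+a)\le h_0(u_0)$, so Lemma 4(a) yields $\psi(a)\le\gamma_{\max}a$. Hence
$$\psi(a)=\int_0^{\gamma_{\max}x_{\max}}1_{\{\psi(a)>z\}}\,dz,$$
and on rounded inputs each indicator here is that of a box. Each event in the double integral of (13) is a disjoint union of two boxes, according to whether $\gamma\le\theta$. The two expectations therefore differ by at most $\gamma_{\max}(x_{\max}+2b_{\max})\,d(P,P')$, which proves (b). ∎

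## Appendix C – Proof of Theorem 3

*Part (a).* We show that $y(t)\ge L_t(A)$ for all $t$. During start-up this follows from Theorem 1(a) and (11). Suppose it holds on slot $n-1$, and fix $t$ in the frame starting at $n$.

Let $U$ be the virtual path and $v(t)$ the virtual service after slot $t$, with $v(n-1)=L_{n-1}(U)$. The difference $W=U-A$ is non-decreasing. Hence so is $L_t(U)-L_t(A)=W(\langle t\rangle-H)$.

Let $\sigma$ be the last slot in $\{n,\ldots,t\}$ with $y(\sigma)=A(\sigma-1)$, or $\sigma=n-1$ if there is none. No energy is unused on slots $\sigma+1,\ldots,t$. On each of them, $s+x$ is at least the increment of $v$. Thus
$$y(t)\ge y(\sigma)+v(t)-v(\sigma)\ge y(\sigma)+L_t(U)-v(\sigma).$$

If $\sigma=n-1$, this gives $y(t)\ge L_{n-1}(A)+L_t(U)-L_{n-1}(U)\ge L_t(A)$. Otherwise $v(\sigma)\le U(\sigma-1)$, so
$$y(t)\ge L_t(A)+W(\langle t\rangle-H)-W(\sigma-1).$$
This suffices when $\sigma-1\le\langle t\rangle-H$. In the remaining case, $y(t)\ge A(\sigma-1)\ge A(\langle t\rangle-H)\ge L_t(A)$.

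*Part (b).* We use the following fact [18, Theorem 8.3.23]. For $n$ i.i.d. samples and a class of sets of VC dimension $\nu$, the expected supremum of the absolute difference between empirical and true probabilities is at most an absolute constant times $\sqrt{\nu/n}$.

Boxes in $\mathbb R^3$ have VC dimension 6. Let $P$ be the law of the rounded input, and let $P_n$ be its empirical law on slots $0,\ldots,n-1$. Then $\mathbb E\{d(P_n,P)\}\le\kappa/\sqrt n$ for an absolute constant $\kappa$.

Let $S$ be a regular state on slot $t$ of the frame, determined by earlier inputs and independent randomness. The input $\omega(t)$ is independent of $(S,P_n)$. Conditioning on this pair and using Lemma 5(b) gives
$$|\mathbb E\{f_t(S;\tilde\omega(t))\}-\mathbb E\{J_t(S)\}|\le e_n:=3\kappa\gamma_{\max}M/\sqrt n. \tag{14}$$
The algorithm's states $S(t)$ therefore satisfy
$$\mathbb E\{\gamma(t)x(t)\}\le\mathbb E\{J_t(S(t))-J_{t+1}(S(t+1))\}+e_n. \tag{15}$$

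Fix $1\le m\le3n$ and $\delta>0$. By the definition of $c_H^*$, some policy meeting deadline $H$ has a block of $m$ consecutive slots with expected cost at most $m(c_H^*+\delta)$. Simulate its history before that block with independent randomness, and then feed it $\omega(n),\ldots,\omega(n+m-1)$. Apply its purchases $x^*(t)$ to a queue that is empty at the start of slot $n$. Under FIFO, removing the older requests cannot delay the newer ones. So the cumulative requests $A^*$ and service $y^*$ of this queue satisfy $A^*(t-H)\le y^*(t)\le A^*(t-1)$.

Let $U^*$ be the cumulative rounded requests from slot $n$ onward, equal to zero before $n$. The difference $W^*=U^*-A^*$ has increments in $[0,\Delta]$. Let $v^*(t)$ be $y^*(t)+W^*(t-1)$ rounded down to $\Lambda$. Then
$$L_t(U^*)\le U^*(t-H)\le v^*(t)\le U^*(t-1),\qquad v^*(t)-v^*(t-1)\le\tilde s(t)+x^*(t)+3\Delta.$$
So the states $S^*(t)=(v^*(t-1),U^*)$ are regular. The choice $v^*(t)$ is feasible in (12), with immediate cost at most $\gamma(t)x^*(t)+3\gamma_{\max}\Delta$. By (14),
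$$\mathbb E\{\gamma(t)x^*(t)\}+3\gamma_{\max}\Delta\ge\mathbb E\{J_t(S^*(t))-J_{t+1}(S^*(t+1))\}-e_n. \tag{16}$$

Sum (15) and (16) over the $m$ slots and subtract. Apply Lemma 4(d) at both ends, and let $\delta\to0$. Since $H\le\sqrt n$,
$$\sum_{t=n}^{n+m-1}\mathbb E\{\gamma(t)x(t)\}-mc_H^*\le m(3\gamma_{\max}\Delta+2e_n)+2\gamma_{\max}Hx_{\max}\le(11+18\kappa)\gamma_{\max}M\sqrt n.$$

For $T\le D^2$, Theorem 1 bounds the average cost by $c_H^*+\gamma_{\max}M/D$, because $2H\ge D$. For $T>D^2$, start-up contributes a total excess of at most $\gamma_{\max}MD\le\gamma_{\max}M\sqrt T$. The values of $\sqrt n$ over the frames with $n<T$ sum to at most $2\sqrt T$. So the average excess is at most $(23+36\kappa)\gamma_{\max}M/\sqrt T$. Both cases give (b) with $K=46+72\kappa$.

*Part (c).* By (12) and shift invariance, $J_t$ depends only on $U(t-1)-v$ and on the differences $U(t-1)-U(c-H)$, where $c$ ranges over the multiples of $\ell$ in $\{t,\ldots,t+H-1\}$. There are at most $r+1$ such quantities. At regular states each lies in $\Lambda\cap[0,Hx_{\max}]$, which has at most $n+1$ points. Each of the $3n$ stages thus has at most $(n+1)^{r+1}$ table entries. An entry needs $n$ minimizations over at most $n+1$ choices, at cost $O(r)$ per choice. ∎

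## Appendix D – Proof of Theorem 4

Scale prices so that $\gamma_{\max}=1$, and assume $T>D$. Let $s(t)=0$ and $a(t)=a_0:=a_{\max}/D$. Put $p=1/(4D)$ and $\delta=\sqrt{p/T}/20$, so that $\delta\le p/4$. Under $P_\pm$, the price takes the values $0$, $1/2$ and $1$ with probabilities $p$, $1-2p\mp2\delta$ and $p\pm2\delta$.

For either distribution, define $v_1=\mathbb E\{\gamma\}=1/2\pm\delta$ and $v_{i+1}=\mathbb E\{\min[\gamma,v_i]\}\le v_i$. Consider buying a request of age $j<D$ when the price is at most $v_{D-j}$, and always buying at age $D$. This rule respects FIFO and never buys more than $Da_0\le x_{\max}$. Hence $c_D^*\le a_0v_D$.

Now run the given algorithm. Fix $\tau<T-D$ and pick a uniformly random unit of $a(\tau)$. Let $N\in\{1,\ldots,D\}$ be its age at service, which is a randomized stopping time. Write $\gamma_j=\gamma(\tau+j)$. Consider the process that equals $v_{D-j}$ for $j<N$ and $\gamma_N$ afterwards. Summing its expected increments gives
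$$\mathbb E\{\gamma_N\}-v_D=\sum_{j=1}^{D-1}\mathbb E\big\{1_{\{N=j\}}(\gamma_j-v_{D-j})^++1_{\{N>j\}}(v_{D-j}-\gamma_j)^+\big\}. \tag{17}$$

Let $F$ be the event $\gamma_1=\cdots=\gamma_{D-1}=1/2$. Then $P_+(F)\ge1-D(2p+2\delta)\ge3/8$. The quantity (17) is at least $\delta P_+(F,N=D)$ under $P_+$, and at least $\delta P_-(F,N<D)$ under $P_-$.

The one-slot relative entropy of $P_+$ from $P_-$ is at most the $\chi^2$ divergence, which is
$$\frac{16\delta^2}{p-2\delta}+\frac{16\delta^2}{1-2p+2\delta}\le\frac{35\delta^2}{p}.$$
By Pinsker's inequality, the two laws of the first $T$ slots are within $\sqrt{35/800}<1/4$ in total variation. So the two values of (17) sum to at least $\delta/8$.

Sum over $0\le\tau<T-D$. For one of the two distributions, the expected cost of the first $T$ slots is at least $(T-D)a_0(v_D+\delta/16)$. This exceeds $Tc_D^*$ by at least $a_0[(T-D)\delta/16-D]$, which is at least $a_0T\delta/32$ for large $T$. Substituting $\delta=1/(40\sqrt{DT})$ proves the theorem. ∎
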